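# The Streaming Complexity of Gaussian-Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel support vector machine (SVM) is expensive to train on a stream because any example may later become a support vector. Uniform sampling finds an ε-optimal model from O(1/(λε)) stored examples, where λ is the regularization parameter. Andoni et al. (2020) improved on sampling for low-dimensional linear SVMs and asked whether their results extend to nonlinear kernels. We answer this question for training with the Gaussian kernel. In every fixed dimension d, with fixed bandwidth and λ, the optimal one-pass memory is $\tilde\Theta(\varepsilon^{-d/(d+1)})$ bits. We also determine the joint dependence on ε, λ and the bandwidth, up to logarithms, unless the effective regularization is below an explicit power of ε.

## 1 Introduction

Training data often arrive in an arbitrary order and in quantities too large to store. The learner must then discard examples before it knows where the final decision boundary lies. For the hinge loss this is delicate, because the influence of an example depends on which side of the margin it ends up on. However, the learner does not need the whole objective function. It only needs enough information to locate the minimizer.

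In this paper, we determine how much information that is for the Gaussian-kernel SVM. Andoni, Burns, Li, Mahabadi and Woodruff [2] initiated the study of this problem for linear SVMs. They improved on sampling in dimensions one and two, and left nonlinear kernels as an open problem. As they observed, passing to random features raises the dimension so much that sampling is again the better method.

Our approach is to preserve the slope of the loss instead of its value. Although the feature space is infinite-dimensional, the margin is a hypersurface in the input space, and locally it is nearly algebraic of logarithmic degree. Such a hypersurface meets few cells of a polynomial partition. For the lower bound, we place examples and margins at rational positions in suitable curved coordinates. The resulting gaps let the optimum move without any example crossing the margin.

Our work is related to sketches that preserve the objective itself. For linear SVMs and fixed λ, Li, Lin and Woodruff [10] showed that this takes $\tilde\Theta(\varepsilon^{-2d/(d+3)})$ space, which improves on sampling for training only when $d\le2$. Dimension-free sampling for regularized classification is studied in [1]. We borrow random moment matching within cells from [11, 10], the use of crossing numbers from [12], and merge-and-reduce from [4]. The lower bound uses finite differencing as in [7] and reconstruction from halfspace sums as in [13].

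Our main contribution is a pair of matching memory bounds. As far as we know, these are the first improvement on sampling, and the first tight lower bound, for one-pass training of Gaussian-kernel SVMs. For every $d\ge2$, the exponent $d/(d+1)$ is also smaller than what [2, 10] give for the linear kernel.

## 2 Problem Setup and Basic Idea

**Notations.** The dimension $d\ge1$ is fixed. The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. We write $t_+=\max\{t,0\}$ and $\|f\|_Q=\sup_{x\in Q}|f(x)|$. The notations $\tilde O,\tilde\Theta$ hide powers of $\log(nV/(\lambda\varepsilon))$, with $n$ and $V$ defined below.

**Problem setup.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,x')=\exp(-\|x-x'\|^2/2)$, and let $\Phi(x)=K(x,\cdot)$. Inputs lie in $\mathcal X=[0,L]^d$ for an integer $L\ge2$, and $V=L^d$. Equivalently, inputs lie in the unit cube and the bandwidth is $1/L$. For a finite measure $\mu$ on $\mathcal X\times\{\pm1\}$, put

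$$
\ell_\mu(f)=\int(1-yf(x))_+\,d\mu,\qquad F_\mu(f)=\frac\lambda2\|f\|^2+\ell_\mu(f),
$$

and let $f_\mu$ be the minimizer of $F_\mu$. Throughout, $\lambda$ and $\varepsilon$ are at most a sufficiently small constant $c$.

An algorithm reads $n$ examples once, in arbitrary order. With probability at least $2/3$, it must output $\hat f$ with $F_\mu(\hat f)\le F_\mu(f_\mu)+\varepsilon$, where $\mu$ is the empirical distribution. Its *memory* is the number of bits retained after each example. We do not restrict the computation used to update this state or to produce the output from it.

**Basic idea.** Let $R=\sqrt{2/\lambda}$. If $\mu$ has mass at most one, comparison with $f=0$ gives $\|f_\mu\|\le R$. We call a measure $\nu$ of mass at most one an *$(\eta,\tau)$-summary* of $\mu$ if

$$
\big|(\ell_\mu-\ell_\nu)(f)-(\ell_\mu-\ell_\nu)(f')\big|\le\eta\|f-f'\|+\tau
\quad\text{whenever }\|f\|,\|f'\|\le R. \tag{1}
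$$

The optimum of an $L_2$-regularized problem can be confined to a ball by using a subgradient at any other model [14, Theorem 1]. We need a variant in which the slope is known only approximately (see also [5]).

**Lemma 1.** *If $\nu$ is an $(\eta,\tau)$-summary of a probability measure $\mu$, then*
$$\tfrac\lambda2\|f_\nu-f_\mu\|^2\le F_\mu(f_\nu)-F_\mu(f_\mu)\le \eta^2/(2\lambda)+\tau .$$

*Proof.* The first inequality is strong convexity. Let $r=\|f_\nu-f_\mu\|$. By (1) and the strong convexity of $F_\nu$, the middle term is at most
$$F_\nu(f_\nu)-F_\nu(f_\mu)+\eta r+\tau\le-\lambda r^2/2+\eta r+\tau .$$
Maximize over $r$. ∎

Thus slope accuracy $\sqrt{\lambda\varepsilon}$ is enough.

## 3 Memory Bounds

We now state the main results. Theorem 2 gives the algorithm and Theorem 3 the lower bound. Define

$$
M=\min\{V,1/\lambda\},\qquad T=M(\lambda M\varepsilon)^{-d/(d+1)},\qquad
S^*=\min\Big\{V,\frac1{\lambda\varepsilon}\Big\}+T .
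$$

**Theorem 2.** *A deterministic one-pass algorithm computes a $(\sqrt{\lambda\varepsilon},\varepsilon/2)$-summary of the stream with $\tilde O(V+T)$ bits of memory. The training problem can be solved with $\tilde O(S^*)$ bits.*

Appendix A contains the proof. The quantity $M$ bounds, up to a constant, the number of unit cubes in which a model of norm $R$ can reach the margin. On all other cubes the hinge loss is linear.

**Theorem 3.** *Suppose that $\lambda V\ge C\varepsilon$ and $n\ge(\lambda\varepsilon)^{-3}$. Every randomized one-pass algorithm for the training problem needs at least*

$$
c\min\Big\{V,\frac1{\lambda\varepsilon}\Big\}
+\frac{M\,\min\big\{(\lambda M\varepsilon)^{-d/(d+1)},\ (\lambda M/\varepsilon)^{(d+1)/4}\big\}}{\log^C(1/(\lambda\varepsilon))}
\tag{2}
$$

*bits of memory.*

This is also proved in Appendix A. The following corollary describes where the two bounds meet.

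**Corollary 4.** *Let $\gamma_d=(d-1)^2/(d^2+6d+1)$ and $n\ge(\lambda\varepsilon)^{-3}$.*

*(i) If $\lambda V\ge\varepsilon^{\gamma_d}$, the optimal memory is $\tilde\Theta(S^*)$.*

*(ii) For fixed $\lambda$ and $V$, the optimal memory is $\tilde\Theta(\varepsilon^{-d/(d+1)})$ as $\varepsilon\to0$.*

*Proof.* The first entry of the second minimum in (2) is the smaller one exactly when $(\lambda M)^{d^2+6d+1}\ge\varepsilon^{(d-1)^2}$. Since $\lambda M=\min\{\lambda V,1\}$ and $\gamma_d<1$, part (i) follows. Part (ii) follows from $(d+1)/4\ge d/(d+1)$. ∎

**Dependence on the bandwidth.** As the bandwidth shrinks, $V$ grows and the optimal memory passes through four regimes.

| Range of $\lambda V$ | Optimal memory, up to logarithms |
|---|---|
| $[\varepsilon^{\gamma_d},\,1]$ | $V^{1/(d+1)}(\lambda\varepsilon)^{-d/(d+1)}$ |
| $[1,\,\varepsilon^{-d/(d+1)}]$ | $\lambda^{-1}\varepsilon^{-d/(d+1)}$ |
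| $[\varepsilon^{-d/(d+1)},\,\varepsilon^{-1}]$ | $V$ |
| $[\varepsilon^{-1},\,\infty)$ | $1/(\lambda\varepsilon)$ |

Uniform sampling is optimal only in the last regime.

## 4 Applications

### 4.1 Choosing the regularization after the pass

Condition (1) depends on λ only through $R$, which decreases as λ grows. By Lemma 1, the summary of Theorem 2 therefore gives an ε-optimal model for every $\lambda'\ge\lambda$ simultaneously.

### 4.2 Certifying predictions of the exact model

By Lemma 1, $|f_\mu(x)-f_\nu(x)|\le\sqrt{2\varepsilon/\lambda}$ for every $x$. Whenever $|f_\nu(x)|$ exceeds this radius, we know the label predicted by the SVM trained on the entire stream. Counting such points gives deterministic lower and upper bounds on its validation error, as in [14].

## 5 Conclusions

We determined the one-pass memory needed to train a Gaussian-kernel SVM in fixed dimension, up to logarithms, whenever $\lambda V\ge\varepsilon^{\gamma_d}$. Below this threshold the upper bound still holds, but our lower bound does not match it. We have also not addressed the time or scratch space needed to update the summary.

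## Appendix A. Proofs

We first record the known facts about polynomial partitions that we use. Write $Z(P)$ for the real zero set of a polynomial $P$.

**Proposition 5.** *Let an absolutely continuous measure on $\mathbb R^d$ have mass $m$, and let $D\ge1$ be an integer. There is a nonzero polynomial $P$ of degree at most $D$ such that:*

*(a) $\mathbb R^d\setminus Z(P)$ has at most $CD^d$ connected components, each of mass at most $CmD^{-d}$;*

*(b) the zero set of any nonzero polynomial of degree at most $k$ meets at most $Ck^dD^{d-1}$ of these components.*

The mass bound is the partitioning theorem of [9], in the form for densities given in [8]. The component count is from [15]. Part (b) follows from [3, Theorem 1.1].

Divide $\mathcal X$ into $V$ closed unit cubes $Q$, and let $\mathcal P_k$ be the space of polynomials of degree at most $k$.

**Lemma 6.** *Every $f\in\mathcal H$ has the following properties.*

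*(a) It is bounded by $\|f\|$ and is $\|f\|$-Lipschitz.*

*(b) For each $Q$ and each $k\ge6d$, some $p\in\mathcal P_k$ satisfies $\|f-p\|_Q\le2^{-k}\|f\|$.*

*(c) $\sum_Q\|f\|_Q^2\le C\|f\|^2$.*

*Proof.* Part (a) follows from $\|\Phi(x)\|=1$ and $\|\Phi(x)-\Phi(x')\|\le\|x-x'\|$.

For (b), the $j$th derivative of $\Phi$ in a unit direction has squared norm $(2j-1)!!\le2^jj!$. Expand $f$ at the center of $Q$ and put $j=k+1$. The Taylor remainder is at most $\|f\|\sqrt{(d/2)^j/j!}\le2^{-j}\|f\|$.

For (c), choose a maximizer of $|f|$ in each cube. The kernel matrix of these points has row sums at most $C$, and hence operator norm at most $C$. ∎

The next lemma is the compression step. In it and in the proof of Theorem 2, let $U=nV/(\lambda\varepsilon)$, $A=\log U$ and $\tau=U^{-2}$.

**Lemma 7.** *Let $1\le N\le U^2$. Every finitely supported $\mu$ of mass at most one has an*
$$\big(A^CM^{1/(2d)}N^{-(d+1)/(2d)},\ A^C\tau\big)\text{-summary}$$
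*that can be written with $A^C(N+V)$ bits.*

*Proof.* Choose $k=O(A)$ with $k\ge6d$ and $2^{-k}R\le\tau$. Group the atoms of $\mu$ by cube and label. Consider a group with cube $Q$, label $y$ and mass $m>0$.

*Partition.* Spread each atom uniformly over a small cube that contains it, lies inside $Q$, and has diameter at most $\tau/R$. Apply Proposition 5 with $D=\lceil(Nm)^{1/d}\rceil$. Then collapse the portion of each spread atom in each component to a single point of that portion. Call the resulting finite measure $\mu'$. By Lemma 6(a), the loss of any $f$ with $\|f\|\le R$ has changed by at most $m\tau$.

*Sampling.* Within one component, consider all nonnegative weights on its atoms that give every polynomial in $\mathcal P_k$ the same integral as $\mu'$ does. They form a compact polytope. Each vertex has at most $\dim\mathcal P_k\le(k+1)^d$ nonzero entries. Choose a random vertex whose expectation is the original weight vector, independently for each component. The resulting measure $\nu'$ has at most $A^C(Nm+1)$ atoms.

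*Error within a group.* For $p,p'\in\mathcal P_k$, put
$$
X(p,p')=\int\big[(1-p)_+-(1-p')_+\big]\,d(\mu'-\nu').
$$
This is a sum of independent centered terms, one for each component. If neither $1-p$ nor $1-p'$ changes sign on a component, the integrand there is a polynomial in $\mathcal P_k$ and the term vanishes. At most $Ck^dD^{d-1}$ terms remain, each bounded by $CmD^{-d}\|p-p'\|_Q$.

Take a $\tau$-net of $\{p\in\mathcal P_k:\|p\|_Q\le2R\}$ in the norm $\|\cdot\|_Q$, with at most $\exp(A^C)$ elements. By Hoeffding's inequality and a union bound, some outcome satisfies
$$
|X(p,p')|\le e\,\|p-p'\|_Q,\qquad e:=A^CmD^{-(d+1)/2},
$$
for all pairs in the net. Fix this outcome. Note that
$$
e\le A^Cm\qquad\text{and}\qquad e^2\le A^CN^{-(d+1)/d}m^{1-1/d}. \tag{3}
$$

Given $f,f'$ of norm at most $R$, choose net elements $p,p'$ within $2\tau$ of $yf,yf'$ on $Q$. The group then contributes at most $e\|f-f'\|_Q+A^Cm\tau$ to the left side of (1).

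If $\|f\|_Q$ and $\|f'\|_Q$ are both at most $1/2$, the integrand equals $p'-p$ on $Q$. In that case $X(p,p')=0$, and the first term can be dropped.

*Summation.* By Lemma 6(c), the first term is needed for at most $C\min\{V,R^2\}\le CM$ groups. By (3) and concavity, these groups satisfy
$$\sum e^2\le A^CN^{-(d+1)/d}M^{1/d}.$$
The Cauchy–Schwarz inequality and Lemma 6(c), applied to $f-f'$, now give (1) with the stated parameters.

There are at most $A^C(N+V)$ atoms in total. Round their positions, and round their weights down, to $O(A)$ bits each. With a large enough constant, this changes the loss by at most $\tau$ on the ball of radius $R$. ∎

### Proof of Theorem 2

We keep at most one measure at each level $j\le\log_2n$, representing a block of $2^j$ examples. A new example is rounded to $O(A)$ bits and enters at level zero. When two measures occupy one level, we average them, replace the average by the lexicographically first summary satisfying Lemma 7, and move the result up one level.

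Averaging preserves the parameters in (1), and successive replacements add them. At the end, combine the stored measures with weights $2^j/n$. There are $O(A)$ levels, so the result is a summary of the stream with the parameters of Lemma 7, for a larger $C$.

Choose $N=\lceil A^{C'}T\rceil$ with $C'$ large enough. Since $T=M^{1/(d+1)}(\lambda\varepsilon)^{-d/(d+1)}$, the two parameters are at most $\sqrt{\lambda\varepsilon}$ and $\varepsilon/2$. The memory is $\tilde O(V+T)$. Lemma 1 then proves the second assertion when $V\le1/(\lambda\varepsilon)$.

For larger $V$, keep $m=O(1/(\lambda\varepsilon))$ independent uniform samples by reservoir sampling, each rounded to $O(A)$ bits. By uniform stability [6], their regularized minimizer has expected suboptimality $O(1/(\lambda m))$, apart from a rounding error $O(\tau)$. Markov's inequality completes the proof. ∎

### Proof of Theorem 3

From now on, $A=\log(1/(\lambda\varepsilon))$. We use Lemmas 8–10 of Appendix B and two general observations.

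First, suppose that $b$ independent uniform signs can be estimated from a message with an expected fraction of errors at most $0.4$. Then the message has at least $cb$ bits, by Fano's inequality applied to each sign.

Second, we may describe instances as probability measures with real weights. Ours have at most $C\lambda^{-2}\varepsilon^{-1}$ atoms. Round the weights down to multiples of $1/n$ and give the remainder to one fixed atom. For $n\ge(\lambda\varepsilon)^{-3}$, the objective changes by at most $\varepsilon/2$ on the ball of radius $2/\sqrt\lambda$, which contains all ε-optimal models. A successful output therefore satisfies
$$
\|\hat f-f_\mu\|\le2\sqrt{\varepsilon/\lambda} \tag{4}
$$
for the unrounded measure $\mu$.

It suffices to prove the two terms of (2) separately.

**The first term.** Let $b=\max\{1,\lfloor c\min\{V,1/(\lambda\varepsilon)\}\rfloor\}$. Choose points $x_1,\dots,x_b$ on a grid of large constant spacing, so that $\sum_{j\ne i}K(x_i,x_j)\le1/2$. Give them independent random labels $\xi_i$ and mass $a=\min\{1/b,\lambda/2\}$ each. Split the remaining mass equally between the two labels at $x_1$.

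The function $f=(a/\lambda)\sum_i\xi_i\Phi(x_i)$ satisfies $a/(2\lambda)\le\xi_if(x_i)\le3/4$. All hinge terms are therefore linear near $f$, and the gradient of $F_\mu$ vanishes there. So $f=f_\mu$.

By (4) and Lemma 6(c), a successful output has the wrong sign at no more than $C\lambda\varepsilon/a^2$ of the points. This is at most $b/10$, because $\lambda\varepsilon b\le c$ and $\lambda b\ge C\varepsilon$. The expected fraction of errors is at most $0.4$, which gives the first term.

**The second term.** Alice supplies a prefix of the stream. Bob receives the memory state and tries many continuations.

*Step 1: parameters.* Let $J=\max\{1,\lfloor cM/A^{d/2}\rfloor\}$ and $\Lambda=\lambda J$, so that $\Lambda$ is at most a small constant. Place $J$ translates of $[-1,1]^d$ in $\mathcal X$, with centers $o_1,\dots,o_J$ and mutual distances at least $C\sqrt A$. We call them *sites*. Kernel values between different sites are at most $\lambda(\lambda\varepsilon)^{10}$.

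Let $\delta$ be a small constant, to be fixed in Step 6. Constants that depend on it carry a subscript. Set
$$
s=C_\delta\max\big\{(\Lambda\varepsilon)^{1/(d+1)},\ (\varepsilon A/\Lambda)^{(d+1)/(4d)}\big\},
\qquad a^2=\frac{\lambda\varepsilon s^{d-1}}{\delta J}. \tag{5}
$$
We will prove a lower bound of $cJs^{-d}/A$, which implies the second term of (2). We may assume that $s$ is below any required constant. Otherwise this bound is $O(M)$, and the first term already implies it up to a constant.

*Step 2: Alice's examples.* Take the cubes $\Theta,B$ and the map $z\mapsto x_z$ from Lemma 8, with $B$ shrunk as in Lemma 10. By Lemma 9, the rational points of $B$ with denominator at most $D_1=Cs^{-d/(d+1)}$ have an $s$-neighborhood of volume at least $c$. They therefore contain an $s$-separated subset of size at least $cs^{-d}$.

Divide $B$ into cubes of side $O(s)$, at most half as many as there are points in this subset. Pair the points within each cube and discard the unpaired ones. We obtain an $s$-separated set $\mathcal Z$ of size $N=\Theta(s^{-d})$, divided into pairs of diameter at most $Cs$. By separation,
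$$
\text{a slab of width }O(s)\text{ contains }O(s^{1-d})\text{ points of }\mathcal Z. \tag{6}
$$

For each site $i$ and each pair $\{z,z'\}$, Alice draws an independent uniform sign $\xi_{i,z}=-\xi_{i,z'}$. She inserts positive examples of mass $a(1+\xi_{i,z})$ at $o_i+x_z$, for all $i$ and $z$. The length of her prefix does not depend on the signs. She sends the states of $CA$ independent runs of the algorithm.

*Step 3: Bob's continuations.* A *query* is a rational vector $\bar\theta$ with denominator at most $D_2=(\delta^2s)^{-d/(d+1)}$, lying within $O(s)$ of the support of the density $\rho$ defined in Appendix B. Call $z$ *active* if $\bar\theta^\top z\le1$. Put
$$
\Delta=\frac1{4D_1D_2}\ge c_\delta s^{2d/(d+1)},\qquad \theta'=(1-\Delta)\bar\theta\in\Theta .
$$
If $z$ is inactive, rationality gives $\bar\theta^\top z\ge1+4\Delta$. Hence $\theta'^\top z\le1-\Delta$ for active $z$, and $\theta'^\top z\ge1+\Delta$ for inactive $z$. By Lemma 8,
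$$
f_{\theta'}(x_z)\le1-\Delta/2\ \text{ for active }z,\qquad
f_{\theta'}(x_z)\ge1+\Delta/2\ \text{ for inactive }z. \tag{7}
$$

At each site, Bob inserts:

- positive examples of mass $\lambda\theta'_j$ at $o_i+e_j$ and of mass $\lambda\beta$ at $o_i-e_j$, for $j=1,\dots,d$;
- negative examples of mass $a$ at $o_i+x_z$, for every active $z$.

By (5), the total mass so far is at most
$$
2JNa+C\Lambda\le C\sqrt{\Lambda\varepsilon/\delta}\;s^{-(d+1)/2}+C\Lambda\le1 .
$$
Bob splits the remaining mass equally between the two labels at $o_1+e_1$.

*Step 4: locating the optimum.* Fix a query and define
$$
g_i=\frac a\lambda\sum_{z\text{ active}}\xi_{i,z}\Phi(o_i+x_z),\qquad
f^\circ=\sum_{i=1}^J\big(f_{\theta'}(\cdot-o_i)+g_i\big).
$$
Each pair contributes to $(\lambda/a)g_i$ an independent sign times a fixed vector. This vector has norm one if exactly one point of the pair is active, and norm at most $Cs$ otherwise. By (6), the squared norms sum to at most $Cs^{1-d}$.

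Apply Hoeffding's inequality at the points $o_i+x_z$ and $o_i\pm e_j$, and take a union bound. With probability at least $1-(\lambda\varepsilon)^{10}$, all these points $x$ satisfy
$$
|g_i(x)|\le C\frac a\lambda\sqrt{s^{1-d}A}=C\sqrt{\frac{\varepsilon A}{\delta\Lambda}}\le\frac\Delta8,
$$
where the last step uses (5).

The kernel coefficients of $f^\circ$ have absolute sum at most $1/\lambda$. On any site, the other sites therefore contribute at most $(\lambda\varepsilon)^{10}$. This is at most $\Delta/8$, because $s^2\ge\lambda\varepsilon$.

On this event, (7) shows that $f^\circ(o_i+x_z)$ is below one for active $z$ and above one for inactive $z$. All of Bob's examples have $|f^\circ(x)|<1$. Thus the loss is differentiable at $f^\circ$, and
$$
-\nabla\ell_\mu(f^\circ)=\sum_i\Big[\lambda f_{\theta'}(\cdot-o_i)+\sum_{z\text{ active}}\big(a(1+\xi_{i,z})-a\big)\Phi(o_i+x_z)\Big]=\lambda f^\circ .
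$$
Hence $f_\mu=f^\circ$.

*Step 5: reading halfspace sums.* Bob completes all the runs and selects an output that is within $4\sqrt{\varepsilon/\lambda}$ of more than half of the outputs. By (4) and a Chernoff bound, such an output exists and is within $6\sqrt{\varepsilon/\lambda}$ of $f_\mu$, except with probability $(\lambda\varepsilon)^{10}$.

He evaluates it at $o_i$, subtracts $f_{\theta'}(0)$, and multiplies by $\lambda/a$. This estimates
$$
W_i(\bar\theta)=\sum_{z\in\mathcal Z}\xi_{i,z}\kappa_z\mathbf 1[\bar\theta^\top z\le1],
\qquad \kappa_z:=K(x_z,0)\in[1/2,1].
$$
By Lemma 6(c) and (5), except with probability $2(\lambda\varepsilon)^{10}$, the squared errors summed over the sites are at most
$$
C\lambda\varepsilon/a^2=C\delta Js^{1-d}. \tag{8}
$$

*Step 6: decoding.* Draw $\theta$ from $\rho$, and use the notation $\theta^{(k)}$ and $\Psi_z$ of Appendix B. Define
$$
Y_i(\theta)=\sum_{k=0}^{d+1}(-1)^k\binom{d+1}kW_i(\theta^{(k)})=\sum_z\xi_{i,z}\kappa_z\Psi_z(\theta).
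$$
Call $\theta$ *good* if every $\theta^{(k)}$ is within $\delta s$ of a query in the maximum norm. Each $\theta^{(k)}$ has bounded density, so Lemma 9 shows that $\theta$ is good with probability at least $1-C\delta$.

For good $\theta$, Bob forms $\hat Y_i(\theta)$ by substituting his estimates at the nearest queries, and clips it to $[-2^{d+1}N,2^{d+1}N]$. Otherwise he sets $\hat Y_i(\theta)=0$.

We bound $\mathbb E\sum_i(\hat Y_i-Y_i)^2$ by considering four sources of error. We use $\mathbb E(\sum_z\xi_{i,z}u_z)^2\le2\sum_zu_z^2$ for fixed coefficients $u_z$.

1. For each $\theta$, (6) gives $\sum_z\Psi_z(\theta)^2\le Cs^{1-d}$. Values of $\theta$ that are not good therefore contribute at most $C\delta Js^{1-d}$.
2. Rounding $\theta^{(k)}$ changes the side of $z$ only if $|z^\top\theta^{(k)}-1|\le C\delta s$. This has probability at most $C\delta s$, so rounding contributes at most $C\delta Js^{1-d}$.
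3. The errors in (8) contribute at most $C\delta Js^{1-d}$.
4. The failure events contribute at most $CJN^2(\lambda\varepsilon)^{10}\le\delta J$, since $N\le C/(\lambda\varepsilon)$.

Consequently,
$$\mathbb E\sum_i\|\hat Y_i-Y_i\|_{L^2(\rho)}^2\le C\delta Js^{1-d}.$$

For each site, Bob now chooses signs $\hat\xi_{i,z}$ minimizing $\|\hat Y_i-\sum_z\hat\xi_{i,z}\kappa_z\Psi_z\|_{L^2(\rho)}$. The triangle inequality and Lemma 10 give
$$
cs\cdot\#\{z:\hat\xi_{i,z}\ne\xi_{i,z}\}\le4\|\hat Y_i-Y_i\|^2_{L^2(\rho)} .
$$
The expected number of wrong signs is thus at most $C\delta JN$, with $C$ independent of $\delta$. Fix $\delta$ so that this is at most $JN/8$.

Alice has $JN/2$ independent signs, so her message has at least $cJN$ bits. It consists of $CA$ memory states, and hence the memory is at least $cJs^{-d}/A$. ∎

## Appendix B. Additional Technical Results

**Margins that are hyperplanes in curved coordinates.** A positive example has zero gradient where the model exceeds one. Bob must therefore produce the margin he wants from examples at which the model stays below one. Let $e_1,\dots,e_d$ be the coordinate vectors.

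**Lemma 8.** *There are a constant $\beta>0$, closed cubes $\Theta,B\subset\mathbb R^d$ of side at most one whose centers satisfy $\theta_0^\top z_0=1$, and an injective Lipschitz map $z\mapsto x_z$ from $B$ into the unit ball, with the following property. For every $\theta\in\Theta$, the function*
$$
f_\theta=\sum_{j=1}^d\theta_j\Phi(e_j)+\beta\sum_{j=1}^d\Phi(-e_j)
$$
*has positive coefficients, satisfies $f_\theta(\pm e_j)\le1-c$, and satisfies*
$$f_\theta(x_z)-1=r_z(\theta^\top z-1)\quad\text{with } r_z\ge1/2,\qquad z\in B.$$

*Proof.* Put $q=e^{-1/2}$, $u=0.48$, $\beta=u/(dq)$ and $\theta_0=\frac{1-u}{dq}\mathbf 1$. Then
$$
f_{\theta_0}(e_j)=\frac{1-u+uq^4+(d-1)q^2}{dq},\qquad
f_{\theta_0}(-e_j)=\frac{u+(1-u)q^4+(d-1)q^2}{dq}.
$$
Both values are below one, because $q^2<q$ and both $1-u+uq^4$ and $u+(1-u)q^4$ are below $0.59<q$. Choose $\Theta$ by continuity.

Let $r(x)=1-\beta\sum_jK(x,-e_j)$ and $\psi_j(x)=K(x,e_j)/r(x)$. Then
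$$f_\theta(x)-1=r(x)\big(\theta^\top\psi(x)-1\big),\qquad r(0)=0.52,\qquad \theta_0^\top\psi(0)=1.$$
The Jacobian of $(\log\psi_j)_j$ at zero is $I-\frac{u}{d(1-u)}\mathbf 1\mathbf 1^\top$. It is invertible because $u\ne1/2$. Take a small cube $B$ centered at $z_0=\psi(0)$, and let $x_z=\psi^{-1}(z)$ be the local inverse. ∎

**Rational approximation.** A rational vector has denominator $b$ if it lies in $b^{-1}\mathbb Z^d$. The following is a standard consequence of Dirichlet's theorem.

**Lemma 9.** *Let $D\ge1$ and $0<\delta<1$. In a cube of side at most one, all points outside a set of volume at most $8^d\delta$ are within $\delta^{-1}D^{-1-1/d}$, in the maximum norm, of a rational vector with denominator at most $D$.*

*Proof.* By Dirichlet's theorem, every point is within $b^{-1}D^{-1/d}$ of $b^{-1}\mathbb Z^d$ for some integer $1\le b\le D$. This suffices if $b>\delta D$. For a given $b$, the points of the cube so approximated have volume at most $(4b)^d(2b^{-1}D^{-1/d})^d=8^d/D$. Sum over $b\le\delta D$. ∎

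**Nearly orthogonal combinations of halfspaces.** Fix a smooth probability density $\rho$ with compact support in the interior of $\Theta$ and with $\rho(\theta_0)>0$. For $w>0$, put $\theta^{(k)}=\theta/(1+kw)$ and
$$
\Psi_z(\theta)=\sum_{k=0}^{d+1}(-1)^k\binom{d+1}k\mathbf 1[z^\top\theta^{(k)}\le1].
$$

**Lemma 10.** *After shrinking $B$ about its center, there is a constant $c_1>0$ such that the following holds for all sufficiently small $s$ and $w=c_1s$. For every $s$-separated $\mathcal Z\subset B$ and all real coefficients $u_z$,*
$$
\Big\|\sum_{z\in\mathcal Z}u_z\Psi_z\Big\|_{L^2(\rho)}^2\ge cs\sum_{z\in\mathcal Z}u_z^2 .
$$

*Proof.* We have $\Psi_z(\theta)=\omega((\theta^\top z-1)/w)$, where
$$\omega(t)=\sum_{k=0}^{d+1}(-1)^k\binom{d+1}k\mathbf 1[t\le k].$$
The function $\omega$ vanishes outside $(0,d+1]$ and equals $-1$ on $(0,1]$. Its moments of orders $0,\dots,d-1$ vanish, because a $(d+1)$st difference annihilates polynomials of degree at most $d$.

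Choose a ball about $\theta_0$ on which $\rho\ge c$. Shrink $B$ so that every hyperplane $\{\theta:\theta^\top z=1\}$ with $z\in B$ meets the concentric ball of half the radius. Then $\|\Psi_z\|_{L^2(\rho)}^2\ge cw$.

Now let $z\ne z'$ be points of $\mathcal Z$, and suppose that $\Psi_z(\theta)\Psi_{z'}(\theta)\ne0$ for some $\theta\in\Theta$. Write $z'-z=\alpha z+v$ with $v\perp z$. Since $|\theta^\top(z'-z)|\le(d+1)w$ and $\theta^\top z\ge1$, we get $\|z'-z\|\le C(w+\|v\|)$. For small $c_1$, this implies $\|v\|\ge c\|z'-z\|$.

Integrate $\Psi_z\Psi_{z'}\rho$ first along lines parallel to $v$. On such a line, $\Psi_z$ is constant. The function $\Psi_{z'}$ is supported on an interval of length $(d+1)w/\|v\|$ and annihilates polynomials of degree below $d$. Taylor's theorem for $\rho$ therefore bounds the line integral by $C(w/\|v\|)^{d+1}$.

The lines that meet $\Theta$ and on which $\Psi_z\ne0$ have transverse measure at most $Cw$. Hence
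$$
|\langle\Psi_z,\Psi_{z'}\rangle_{L^2(\rho)}|\le Cw\big(w/\|z-z'\|\big)^{d+1}.
$$
By separation, the sum of these bounds over $z'\ne z$ is at most $Cwc_1^{d+1}$. For small $c_1$, this is at most half the diagonal entry of the Gram matrix. The Gram matrix therefore has smallest eigenvalue at least $cw/2$. ∎
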